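# On characterization of distributions with bounded density on connected Lie groups by the existence of an optimal estimate

Claude

*Autonomous unpublished manuscript*

> Let $G$ be a connected Lie group and let $\mu$ be a distribution on $G$ with a bounded density. Call an equivariant estimate $f_0$ of a shift $\theta$ of $\mu$ optimal if, for every unitary representation $U$, the operator $U(f_0)$ is best in mean square among the unitary-valued equivariant estimates of $U(\theta)$. We describe all $\mu$ for which an optimal estimate exists for some sample size $n\ge3$. They are the products of a Gaussian distribution and matrix von Mises–Fisher distributions on connected Stiefel manifolds, lifted to $G$ along a transitive action with compact stabilizers by Euclidean motions and unitary matrices. Among the groups with a simple Lie algebra, only $SO(m)$, $SU(m)$ and $Sp(m)$ carry such a distribution with an identifiable shift.

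This note deals with the question of which distributions on a group admit an optimal estimate of a shift parameter. The form of the estimate is not prescribed, and the group need not be Abelian or compact.

Let $G$ be a connected Lie group with identity $e$, Lie algebra $\mathfrak g$, left Haar measure $dg$ and modular function $\Delta$, so that $\int F(gh)\,dg=\Delta(h)^{-1}\int F(g)\,dg$. Unitary representations are continuous and act in separable Hilbert spaces. Denote by $\lambda$ the left regular representation, and put $U(\ell)=\int \ell(g)U(g)\,dg$ for $\ell\in L^1(G)$. A function $F$ on $G$ is called even if $F(g^{-1})=F(g)$.

Let $\xi_1,\dots,\xi_n$ be independent random elements of $G$ with distribution $\mu$. We observe $\mathbf x=(x_1,\dots,x_n)$, where $x_j=\theta\xi_j$ and $\theta\in G$ is unknown. Denote by $\Pi$ the class of Borel estimates $f:G^n\to G$ such that $f(g\mathbf x)=gf(\mathbf x)$, and put $\mathbf z=(x_1^{-1}x_2,\dots,x_1^{-1}x_n)$.

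On a locally compact Abelian group, Rukhin [1] calls an equivariant estimate optimal if it minimizes the mean square errors of all characters at once. His criterion of optimality is that the conditional expectations of the characters given $\mathbf z$ have zero argument (see also [2, §7.10] and [3]). Optimality of $x_1+\dots+x_n$ as an estimate of $n\theta$ leads to the equation
$$\prod_{j=1}^n\widehat\mu(y_j+y)=\prod_{j=1}^n\widehat\mu(y_j-y),\qquad \sum_{j=1}^n y_j=0. \tag{1}$$
For $n\ge3$ and $\widehat\mu^{\,n}>0$, Rukhin deduced that $\mu$ is Gaussian if the group has no elements of order 2. Feldman and Graczyk [3] proved that on a group without circle subgroups, the non-vanishing solutions of (1) correspond to convolutions of Gaussian distributions with distributions on the elements of order at most 2.

These theorems concern one given estimate. Rukhin also studied families with a symmetric likelihood and estimates that do not depend on the loss [4, 5], as well as estimation of a rotation on a sphere [6]. The use of symmetry below goes back to his work, and the appearance of the normal and von Mises laws in the classical cases is not claimed as new. Best equivariant estimates on manifolds for one fixed loss are studied in [7]. To our knowledge, the distributions admitting an optimal estimate have not been described on general Lie groups.

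Since $\theta\mapsto\theta^n$ need not be a homomorphism, we estimate $\theta$ itself. For a unitary representation $U$, let $\Pi_U$ be the class of measurable functions $F$ on $G^n$ whose values are unitary operators and which satisfy $F(g\mathbf x)=U(g)F(\mathbf x)$. Write $|T|^2=T^*T$. We call $f_0\in\Pi$ *optimal* if
$$\mathbf E_\theta\operatorname{tr}\Big(|F(\mathbf x)-U(\theta)|^2-|U(f_0(\mathbf x))-U(\theta)|^2\Big)\ge0 \tag{2}$$
for every $U$ and every $F\in\Pi_U$ such that $F-U(f_0)$ has bounded rank.

For a finite-dimensional $U$, this says that $U(f_0)$ has the least mean square error in $\Pi_U$ for the Hilbert–Schmidt norm. In infinite dimension the errors may be infinite, and (2) compares them through their difference. The next lemma shows that (2) is the operator form of Rukhin's criterion.

**Lemma 1.** *An estimate $f_0\in\Pi$ is optimal if and only if, for every unitary representation $U$,*
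$$A(\mathbf z):=\mathbf E_e[U(f_0(\mathbf x))\mid\mathbf z]\ge0\quad\text{almost surely}. \tag{3}$$

**Proof.** Every $F\in\Pi_U$ has the form $U(f_0)R(\mathbf z)$ with $R(\mathbf z)$ unitary. The left side of (2) equals $2\mathbf E\operatorname{Re}\operatorname{tr}[A(\mathbf z)(I-R(\mathbf z))]$. Since $\operatorname{Re}(I-R)\ge0$, (3) implies (2).

Conversely, fix a unit vector $\eta$ and a number $\zeta$ with $|\zeta|=1$. Take $R=I-(1-\zeta)\eta\eta^*$ on an arbitrary Borel set of values of $\mathbf z$, and $R=I$ elsewhere. We get $\operatorname{Re}[(1-\zeta)\langle A\eta,\eta\rangle]\ge0$ almost surely. Letting $\zeta$ and $\eta$ run over countable dense sets, we obtain (3). $\square$

If $G$ is Abelian, it suffices to check (3) for characters. A nontrivial character $U$ maps $G$ onto the circle, so $\Pi_U=\{U(f):f\in\Pi\}$. In this case the definition is therefore Rukhin's, with $\theta$ in place of $n\theta$.

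Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. The Stiefel manifold $V_k(\mathbb F^m)$, $1\le k\le m$, consists of the $m\times k$ matrices $w$ over $\mathbb F$ with $w^*w=I$. It is connected unless $\mathbb F=\mathbb R$ and $k=m$. Consider a product
$$M=\mathbb R^d\times V_{k_1}(\mathbb F_1^{m_1})\times\dots\times V_{k_r}(\mathbb F_r^{m_r}),\qquad d,r\ge0,$$
with points $w=(w_0,w_1,\dots,w_r)$. Call a continuous action of $G$ on $M$ *standard* if $G$ acts on $\mathbb R^d$ by Euclidean motions and on the other factors by $gw_i=U_i(g)w_i$, where $U_i$ is a homomorphism into the group of unitary $m_i\times m_i$ matrices over $\mathbb F_i$. Given positive definite Hermitian $k_i\times k_i$ matrices $D_i$, define a norm on the ambient linear space by
$$\|w\|^2=|w_0|^2+\sum_{i=1}^r\operatorname{Re}\operatorname{tr}(w_iD_iw_i^*).$$
For $b\in M$, the function $\exp\{-\frac12\|w-b\|^2\}$ on $M$ is, up to a constant, a product of a Gaussian density and matrix von Mises–Fisher densities [8].

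**Theorem 1.** *Let $G$ be a connected Lie group, and let $\mu$ be a distribution on $G$ with a bounded density $p$. The following statements are equivalent.*

*(i) An optimal estimate exists for some $n\ge3$.*

*(ii) An optimal estimate exists for every $n\ge1$.*

*(iii) There are a transitive standard action of $G$ with compact stabilizers on a product $M$ with connected factors, positive definite matrices $D_i$, and points $a,b\in M$ such that almost everywhere*
$$p(g)=C\exp\{-\tfrac12\|ga-b\|^2\}. \tag{4}$$

*If (iii) holds, an optimal estimate is obtained by minimizing over $\theta$ the sum*
$$\sum_{j=1}^n\|x_ja-\theta b\|^2. \tag{5}$$

The density is not assumed to be continuous or positive, and no moment conditions are imposed.

**Proof.** Put $\ell_{\mathbf x}(g)=\prod_j p(gx_j)$. For $f_0\in\Pi$, the tuple $\mathbf u=f_0(\mathbf x)^{-1}\mathbf x$ is a function of $\mathbf z$. If $\theta=e$, the joint density of $(x_1,\mathbf z)$ is $\ell_{(e,\mathbf z)}(x_1)$, and $x_1=f_0(\mathbf x)u_1$. Hence the conditional density of $f_0(\mathbf x)$ given $\mathbf z$ is proportional to $\ell_{\mathbf u}$, and (3) means that $U(\ell_{\mathbf u})\ge0$.

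We first prove that (iii) implies (ii). The group $G$ preserves a Riemannian metric on $M$ with polynomial volume growth, and the stabilizers are compact. So $G$ has polynomial growth. Such a group is unimodular and amenable, and on an amenable group $\lambda(\ell)\ge0$ implies $U(\ell)\ge0$ for all $U$ (see [9, Chs. 4 and 6]).

Choose a Borel minimizer of (5) for $x_1=e$, and extend it to an estimate $f_0\in\Pi$. By transitivity, $w=b$ minimizes $\sum_j\|u_ja-w\|^2$ on $M$. Thus $b_0$ is the mean of the points $u_ja_0$, and $b_i$ maximizes $\operatorname{Re}\operatorname{tr}(w_i^*S_i)$, where $S_i=\sum_jU_i(u_j)a_iD_i$. The singular value decomposition of $S_i$ shows that $S_i=b_iP_i$ with $P_i\ge0$. Therefore
$$\ell_{\mathbf u}(g)=C'\exp\Big\{-\frac n2|gb_0-b_0|^2+\sum_i\operatorname{Re}\operatorname{tr}\big(b_i^*U_i(g)b_iP_i\big)\Big\}.$$
The Gaussian factor is positive definite on $G$. So is each trace term, and hence its exponential. Thus $\ell_{\mathbf u}$ is positive definite, $\lambda(\ell_{\mathbf u})\ge0$, and $f_0$ is optimal.

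Clearly (ii) implies (i). From now on assume (i). We derive a non-commutative analogue of (1), deduce from it that the translates of $\ln p$ span a finite-dimensional space, and then describe this space. Replacing each $\xi_j$ by $\xi_jc^{-1}$, $c\in G$, changes neither (i) nor (iii). So we may replace $p$ by a normalized right translate.

**Lemma 2.** *After such a replacement, $p\Delta^{1/(2n)}$ coincides almost everywhere with a multiple of a continuous function $q\ge0$ such that $q(e)=1$ and $q^n$ is positive definite. The set $H=\{g:q(g)=1\}$ is a compact subgroup, and $q$ is left and right $H$-invariant.*

*Let $Z$ be the set of $\mathbf x\in G^n$ for which $Q_{\mathbf x}(g)=\prod_jq(gx_j)$ is positive definite. Then $HZ=Z$, and for every $\mathbf x\in G^n$ there is $c\in G$ with $c\mathbf x\in Z$. As $\mathbf x$ tends to $\mathbf e=(e,\dots,e)$, the element $c$ can be chosen to tend to $e$.*

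**Proof.** Since $p$ is bounded, the map $\mathbf x\mapsto\ell_{\mathbf x}$ is continuous from $G^n$ to $L^1(G)$. Put $T_{\mathbf x}=\lambda(\ell_{\mathbf x})$. Then $T_{c\mathbf x}=\Delta(c)^{-1}T_{\mathbf x}\lambda(c^{-1})$. Consider the set of $\mathbf x$ such that
$$T_{\mathbf x}\lambda(c^{-1})\ge0\quad\text{for some }c\in G. \tag{6}$$
It is $G$-invariant and contains every $\mathbf x$ with $\ell_{\mathbf x}=0$. The density of $\mathbf z$ is $\int\ell_{(e,\mathbf z)}\,dg$. Hence, by Lemma 1, the set contains $(e,\mathbf z)$ for Haar almost all $\mathbf z$, and it is dense.

Suppose that $\mathbf x^k\to\mathbf x$, that $T_{\mathbf x}\ne0$, and that (6) holds for $\mathbf x^k$ and $c_k$. Then
$$T_{\mathbf x^k}\lambda(c_k^{-1})=(T_{\mathbf x^k}T_{\mathbf x^k}^*)^{1/2}\longrightarrow(T_{\mathbf x}T_{\mathbf x}^*)^{1/2}\ne0$$
in norm. Since $\lambda(c)\to0$ weakly as $c\to\infty$, the sequence $c_k$ is relatively compact. Each of its limit points satisfies (6) for $\mathbf x$. So (6) holds for every $\mathbf x$. Applying this to $\mathbf e$ and translating $p$, we may assume that $\lambda(p^n)\ge0$.

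The inequality $\lambda(\ell)\ge0$ means that the kernel $(\ell\Delta^{1/2})(gh^{-1})$ defines a nonnegative form on $C_c(G)$. The function $\omega=p^n\Delta^{1/2}$ is locally bounded. If $\alpha$ runs over an approximate identity, the functions $\iint\omega(sgt^{-1})\alpha(s)\alpha(t)\,ds\,dt$ are continuous and positive definite in $g$. They are bounded by their values at $e$, and hence uniformly. So $\omega\in L^\infty(G)$, and $\omega$ coincides almost everywhere with a continuous positive definite function [10, §3.3]. This gives $q$.

By positive definiteness, $q$ is even, $q\le1$, and $H$ is a closed subgroup under which $q$ is left and right invariant. For $h\in H$ we have $p(hg)=\Delta(h)^{-1/(2n)}p(g)$, and integration gives $\Delta(h)=1$. Thus $H$ preserves the probability measure $\mu$, so $H$ is compact.

The function $Q_{\mathbf x}$ is almost everywhere a positive multiple of $\ell_{\mathbf x}\Delta^{1/2}$, so the inequality in (6) says that $c\mathbf x\in Z$. If $\mathbf x\in Z$, then $Q_{\mathbf x}$ is even and left $H$-invariant, and hence right $H$-invariant. Therefore $Q_{h\mathbf x}=Q_{\mathbf x}$ for $h\in H$.

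Finally, let $\mathbf x^k\to\mathbf e$ and $c_k\mathbf x^k\in Z$. We have seen that the sequence $c_k$ is relatively compact, and that $q^n(gc)$ is positive definite for each limit point $c$. This function attains its maximum at $g=e$, so $c\in H$. Multiplying the $c_k$ on the left by suitable elements of $H$, we get $c_k\to e$. $\square$

If $H=G$, then $\mu$ is the Haar distribution, and (iii) holds with $M$ a point. Assume that $H\ne G$.

For a function $F$ on a Lie group put $\pi(g)F(x)=F(g^{-1}x)$ and $XF=\frac{d}{dt}\pi(e^{tX})F\big|_{t=0}$. We say that a continuous real function $\varphi$ has *property* (S) if it is even, its left translates span a finite-dimensional space, and
$$\pi(g)\varphi-\pi(g^{-1})\varphi\in\mathfrak g\varphi:=\{X\varphi:X\in\mathfrak g\}\quad\text{for all }g. \tag{7}$$

**Lemma 3.** *The function $q$ does not vanish, and $\varphi=\ln q$ has property* (S).

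**Proof.** Take a symmetric open neighbourhood $\Omega$ of $e$ such that $q>0$ on $\Omega^2$. A real positive definite function is even. Hence
$$\sum_{j=1}^n\varphi(gx_j)=\sum_{j=1}^n\varphi(g^{-1}x_j),\qquad g\in\Omega,\quad \mathbf x\in Z\cap\Omega^n. \tag{8}$$
In contrast to (1), the set on which this equation holds is unknown, and we first determine it near $\mathbf e$. For real $\alpha\in C_c^\infty(\Omega)$ put
$$\Phi_\alpha(x)=\int[\varphi(gx)-\varphi(g^{-1}x)]\,\alpha(g)\,dg,\qquad x\in\Omega H.$$
These functions are smooth, right $H$-invariant and vanish at $e$. By (8), $\sum_j\Phi_\alpha(x_j)=0$ on $Z\cap\Omega^n$.

Suppose that $d\Phi_\alpha(e)X=0$ for all $\alpha$. Since $\varphi(g^{-1}e^{tX})=\varphi(e^{-tX}g)$, the distributional derivative of $\varphi$ along the flow $g\mapsto e^{tX}ge^{tX}$ vanishes in $\Omega$. The continuous function $\varphi$ is then locally constant along this flow. In particular $\varphi(e^{2tX})=0$ for small $t$, so $X$ belongs to the Lie algebra $\mathfrak h$ of $H$. We can therefore choose functions $s=(\Phi_{\alpha_1},\dots,\Phi_{\alpha_N})$, $N=\dim G/H$, which form a coordinate system on $G/H$ near $eH$.

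We claim that if $\mathbf x$ is close to $\mathbf e$ and $\sum_js(x_j)=0$, then $\mathbf x\in Z$. Write $\mathfrak g=\mathfrak h\oplus\mathfrak m$. By Lemma 2, $he^Y\mathbf x\in Z$ for some $h\in H$ and some small $Y\in\mathfrak m$. Then $e^Y\mathbf x\in Z$, and so $\sum_js(e^Yx_j)=0$. The map $Y\mapsto\sum_js(e^Yx_j)$ is $C^1$-close to $Y\mapsto ns(e^Y)$. It is therefore injective on a ball in $\mathfrak m$ that does not depend on $\mathbf x$. Hence $Y=0$, and the claim follows.

We now argue as in Gauss's characterization of the normal law by the maximum likelihood estimate (see [11]). Write $\Phi_\alpha=\Psi_\alpha\circ s$ near $e$. Since $n\ge3$, we may apply the claim with $x_4=\dots=x_n=e$ and obtain
$$\Psi_\alpha(t_1)+\Psi_\alpha(t_2)+\Psi_\alpha(-t_1-t_2)=0$$
for $t_1,t_2$ in a ball independent of $\alpha$. Differentiation gives $\nabla\Psi_\alpha(t_1)=\nabla\Psi_\alpha(t_2)$, so $\Psi_\alpha$ is linear on this ball. Thus, on a fixed open neighbourhood $\Omega_1$ of $e$, every $\Phi_\alpha$ belongs to the $N$-dimensional space $E$ spanned by the components of $s$. Letting $\alpha$ concentrate at a point, we find that on $\Omega_1$
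$$\pi(g)\varphi-\pi(g^{-1})\varphi\in E,\qquad g\in\Omega. \tag{9}$$

Put $g=e^{tX}$ in (9) and differentiate once and three times at $t=0$, in the sense of distributions on $\Omega_1$. We get $X\varphi\in E$ and $X^3\varphi\in E$. In particular, $\varphi$ is smooth on $\Omega_1$. As $X\varphi=0$ implies $X\in\mathfrak h$, comparison of dimensions gives $E=\mathfrak g\varphi$.

Modulo terms of lower degree, the elements of degree 3 of the enveloping algebra are spanned by cubes. Hence the functions $\varphi$, $X\varphi$, $XY\varphi$ span a finite-dimensional $\mathfrak g$-module of functions on $\Omega_1$. Let $\tilde\pi$ be the corresponding representation of the universal covering group $\tilde G$. For $F$ in this module, the function $t\mapsto(\tilde\pi(e^{tX})F)(e^{tX})$ has zero derivative. It follows that $\varphi$ coincides near $e$ with the matrix coefficient $\tilde\varphi(g)=(\tilde\pi(g^{-1})\varphi)(e)$.

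Write $q^n(g)=\langle U(g)\eta,\eta\rangle$ with $U$ unitary. A map into a Hilbert space is real analytic if its Gram kernel is, because the squared norms of its derivatives are derivatives of the kernel. So $g\mapsto U(g)\eta$ is analytic near $e$, and by translation everywhere. Hence $q^n$ is analytic on $G$, and its lift to $\tilde G$ equals $e^{n\tilde\varphi}$. Thus $q>0$, and $\varphi$ is a matrix coefficient of a finite-dimensional representation. Now (7) follows from (9) by analytic continuation. $\square$

So far we have used mainly the symmetry of the likelihood. The next lemma extracts more from its positive definiteness. It is a version of the ridge property of entire characteristic functions, which underlies the Marcinkiewicz theorem (see [12]).

**Lemma 4.** *Let $B$ be a symmetric bilinear form on a finite-dimensional real space $W$, extended bilinearly to the complexification. Let $L\subset GL(W)$ be a connected Lie group, and let $v\in W$. Denote by $\mathcal O_{\mathbb C}$ the union of the ranges of all maps*
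$$w(\zeta)=e^{\zeta_1X_1}\cdots e^{\zeta_kX_k}v,\qquad\zeta\in\mathbb C^k,$$
*where the $X_j$ belong to the Lie algebra of $L$. If the kernel $e^{B(w,w')}$ is positive definite on $Lv$, then*
$$B(w-w',\overline{w-w'})\ge0,\qquad w,w'\in\mathcal O_{\mathbb C}. \tag{10}$$

**Proof.** Any two points of $\mathcal O_{\mathbb C}$ lie in the range of one map $w(\zeta)$. Expand the entire function $\exp B(w(\zeta),w(\zeta'))$ as $\sum c_{\beta\gamma}\zeta^\beta\zeta'^{\gamma}$. It is a positive definite kernel for real $\zeta,\zeta'$. Derivatives are limits of finite differences, so the matrix $(c_{\beta\gamma})$ is nonnegative definite. Hence $\exp B(w(\zeta),\overline{w(\zeta')})$ is a positive definite kernel on $\mathbb C^k$. The Cauchy–Schwarz inequality gives $2\operatorname{Re}B(w,\bar w')\le B(w,\bar w)+B(w',\bar w')$, which is (10). $\square$

We describe the functions with property (S) first on a compact group.

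**Lemma 5.** *Let $\psi$ have property* (S) *on a compact connected Lie group $K$. Then*
$$\psi(g)=\mathrm{const}+\sum_{i=1}^r\operatorname{Re}\operatorname{tr}(U_i(g)C_i),\qquad C_i=b_iD_ib_i^*, \tag{11}$$
*where $b_i\in V_{k_i}(\mathbb F_i^{m_i})$, the $D_i$ are invertible Hermitian matrices, and the $U_i$ are representations by unitary matrices over $\mathbb F_i$ such that the tuples $(1,U_1(g),\dots,U_r(g))$ span the real algebra $\mathbb R\oplus\bigoplus_i\mathrm{Mat}_{m_i}(\mathbb F_i)$. The orbit of $(b_1,\dots,b_r)$ is a connected component of $\prod_iV_{k_i}(\mathbb F_i^{m_i})$. If $\mathbb F_i=\mathbb R$, then $m_i\ge3$.*

**Proof.** The function $\psi$ is a finite sum of matrix coefficients of pairwise inequivalent irreducible real representations. The commutant of each of these is $\mathbb R$, $\mathbb C$ or $\mathbb H$. The density theorem gives the spanning assertion and the first formula in (11), with uniquely determined matrices $C_i$. We omit the terms with $C_i=0$. Since $\psi$ is even, $C_i=C_i^*$, and the spectral theorem gives $C_i=b_iD_ib_i^*$. If $\mathbb F_i=\mathbb R$, then $U_i(K)\subset SO(m_i)$, and the spanning assertion forces $m_i\ge3$.

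By (7) and the uniqueness of the coefficients, for every $g\in K$ there is $X$ in the Lie algebra of $K$ such that
$$(U_i(g)-U_i(g)^*)\,b_i=dU_i(X)\,b_i,\qquad i=1,\dots,r.$$
The tuples $(U_i(g)-U_i(g)^*)_i$ span all tuples of skew-Hermitian matrices. So the tangent space to the orbit of $(b_1,\dots,b_r)$ is the whole tangent space to the product of the Stiefel manifolds. The orbit is open, compact and connected, and hence is a component. $\square$

**Lemma 6.** *Let $\varphi$ have property* (S) *on $G$, let $\varphi(e)=0$, and let $e^{n\varphi}$ be positive definite. Then there are a standard action of $G$ on a product $M$ and a point $b\in M$, whose orbit is a connected component of $M$, such that*
$$\varphi(g)=-\tfrac12|gb_0-b_0|^2+\sum_{i=1}^r\operatorname{Re}\operatorname{tr}\big(D_i(b_i^*U_i(g)b_i-I)\big). \tag{12}$$
*Here the $D_i$ are invertible Hermitian matrices, and $m_i\ge3$ whenever $\mathbb F_i=\mathbb R$.*

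**Proof.** 1. We first enlarge the group. Let $W$ be the span of the left translates of $\varphi$, and write $v$ for $\varphi$ regarded as a vector of $W$. Since $\varphi$ is even, the formula
$$B(\pi(g)v,\pi(h)v)=\varphi(g^{-1}h)$$
defines an invariant symmetric bilinear form on $W$. It is nondegenerate, because $B(F,\pi(h)v)=F(h)$.

Let $\mathcal A$ be the real algebra spanned by $\pi(G)$. It is closed under taking adjoints with respect to $B$. Its subspace $\mathcal A^-$ of skew elements is spanned by the operators $\pi(g)-\pi(g^{-1})$ and contains the image of $\mathfrak g$. So (7) says that $\mathcal A^-v=\mathfrak gv$. Let $L$ be the identity component of the group $\{l\in\mathcal A:l^*l=1\}$. It contains $\pi(G)$, and its Lie algebra is $\mathcal A^-$. Put $\mathcal O=Lv$. This orbit spans $W$.

For $X\in\mathfrak g$, the function $t\mapsto\exp\{n\varphi(e^{tX})\}$ is the characteristic function of a symmetric distribution with variance $nB(Xv,Xv)$. If the variance is zero, the positive definite function $e^{n\varphi}$ equals 1 on the subgroup $e^{tX}$. It is then invariant under this subgroup, so $Xv=0$. Since $\mathcal A^-v=\mathfrak gv$ and $B$ is $L$-invariant, we obtain
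$$B(Xw,Xw)>0\quad\text{if }X\in\mathcal A^-,\ w\in\mathcal O,\ Xw\ne0. \tag{13}$$

Thus $\mathcal O$ is a connected Riemannian manifold on which $G$ acts by isometries, and the orbit $\pi(G)v$ is open. This orbit contains a ball of a fixed radius around each of its points, so it is also closed. Hence $\mathcal O=\pi(G)v$. The kernel $e^{nB}$ is therefore positive definite on $\mathcal O$, and (10) holds for $L$.

2. We show that every $X\in\mathcal A^-$ has purely imaginary spectrum. The space $\mathcal A^-$ contains all odd real polynomials in $X$. The spectrum of $X$ is symmetric about both axes. By Hermite interpolation, some odd real polynomial $Y$ in $X$ acts on the generalized eigenspace of each eigenvalue $\sigma$ as the scalar $\operatorname{sign}\operatorname{Re}\sigma$. Then $Y^3=Y$ and $e^{i\pi Y}w-w=-2Y^2w$. For $w\in\mathcal O$, inequality (10) gives
$$0\le B(Y^2w,Y^2w)=-B(Yw,Yw).$$
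By (13), $Y=0$, as required.

3. Next we separate the Gaussian part. Let $\mathcal J$ be the radical of $\mathcal A$. It is a nilpotent ideal closed under adjoints. Put $\mathcal J^-=\mathcal J\cap\mathcal A^-$, and let $X\in\mathcal J^-$.

By (13), a skew element whose square is zero is itself zero. If $X^3\ne0$, the highest nonzero odd power of $X$ would be such an element. Hence $X^3=0$.

For $w,w'\in\mathcal O_{\mathbb C}$ and real $t$, inequality (10) gives
$$2\operatorname{Re}B(e^{tX}w,\bar w')\le B(w,\bar w)+B(w',\bar w').$$
The left side is a polynomial in $t$ of degree at most 2, so $\operatorname{Re}B(X^2w,\bar w')\le0$. By Liouville's theorem, each entire function $\zeta\mapsto B(X^2w(\zeta),\bar w')$ is constant. Consequently
$$X^2(w-v)=0,\qquad w\in\mathcal O_{\mathbb C}. \tag{14}$$

In particular, $B(Xw,Xw)=B(Xv,Xv)$ for all $w\in\mathcal O$. Together with (13), this shows that $\langle X,X'\rangle=B(Xv,X'v)$ is an inner product on $\mathcal J^-$ which is invariant under conjugation by $L$. The operator $\operatorname{ad}X$ on $\mathcal J^-$ is both nilpotent and skew, and hence zero. So $T=\exp\mathcal J^-$ is an Abelian normal subgroup of $L$.

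Now apply (10) to $e^{itX}w$ and $e^{itX}v$, and put $u=w-v$. By (14) we get $B(u,\bar u)+2itB(Xu,\bar u)\ge0$ for all real $t$. Hence $B(Xu,\bar u)=0$. The entire function $B(X(w(\zeta)-v),w(\zeta')-v)$ thus vanishes for $\zeta'=\bar\zeta$, and so it vanishes identically. Define $y:\mathcal O\to\mathcal J^-$ by $\langle X,y(w)\rangle=B(Xv,w)$. Then $y(v)=0$, and the identity just proved reads
$$B(Xw,w')=\langle X,\,y(w')-y(w)\rangle,\qquad w,w'\in\mathcal O. \tag{15}$$

Applying (15) to the pair $lv,\ lw$, where $l\in L$, we find that
$$y(lw)=l\,y(w)\,l^{-1}+y(lv).$$
This formula defines an action of $L$ by motions on the Euclidean space $\mathcal J^-=\mathbb R^d$. By (14), $X^2X'v=0$ for $X,X'\in\mathcal J^-$. It follows that $y(e^Xv)=X$, so $e^X$ acts as the translation by $X$. Moreover, (14) and (15) give
$$B(e^Xw,w')=B(w,w')+\langle X,y(w')-y(w)\rangle-\tfrac12|X|^2.$$
Therefore the symmetric $L$-invariant kernel
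$$B_1(w,w')=B(w,w')+\tfrac12|y(w)-y(w')|^2$$
does not change when $w$ is replaced by $e^Xw$. Thus $\psi(l)=B_1(lv,v)$ is an even function on $K=L/T$.

4. We verify that $K$ is compact. Put $\bar{\mathcal A}=\mathcal A/\mathcal J$. Taking logarithms, we see that the kernel $L\cap(1+\mathcal J)$ of the map $L\to\bar{\mathcal A}$ is $T$. So $K$ is the identity component of the group $\{k\in\bar{\mathcal A}:k^*k=1\}$, and it spans $\bar{\mathcal A}$.

Let $\tau$ be the trace of the regular representation of the semisimple algebra $\bar{\mathcal A}$. The form $\tau(XY)$ is nondegenerate, and $\tau(X^*)=\tau(X)$. Hence this form is nondegenerate on the skew elements, and by step 2 it is negative definite there. So $K$ has a bi-invariant Riemannian metric, and its exponential map is onto. By step 2 again, the eigenvalues of all elements of $K$ have modulus 1. Thus $|\tau(kk')|\le\dim\bar{\mathcal A}$ for all $k,k'\in K$. Since the elements $k'$ span $\bar{\mathcal A}$, the closed set $K$ is bounded.

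5. It remains to apply Lemma 5. On $L$ we have $\psi(l)=B(lv,v)+\frac12|y(lv)|^2$. Hence the left translates of $\psi$ span a finite-dimensional space. Fix $l_0\in L$, put $X=l_0-l_0^{-1}\in\mathcal A^-$, and consider the operator
$$\mathcal DF(l)=F(l_0^{-1}l)-F(l_0l)-\frac d{dt}F(e^{-tX}l)\Big|_{t=0}.$$
It annihilates $B(lv,v)$, and it takes $|y(lv)|^2$ to an affine function of $y(lv)$. So $\mathcal D\psi$ is an affine function of $y(lv)$. It is also $T$-invariant, and hence constant. Its integral over $K$ is zero, so $\mathcal D\psi=0$. Thus $\psi$ has property (S) on $K$.

Lemma 5 now gives (12) with $b=(0,b_1,\dots,b_r)$. Since $T$ acts by all translations on $\mathbb R^d$ and trivially on the other factors, $Lb$ is a component of $M$. If $lv=v$, then $y(lv)=0$ and $\psi(l^{-1}\,\cdot)=\psi$. The latter gives $U_i(l)C_i=C_i$, so $lb=b$. As $G$ is transitive on $Lv$, it is transitive on $Lb$. $\square$

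We return to the proof of Theorem 1. By Lemmas 3 and 6, $\varphi=\ln q$ has the form (12). We show that all factors of $M$ are connected.

Suppose that $\mathbb F_1=\mathbb R$ and $k_1=m_1=m$. Then $m\ge3$, $U_1(G)=SO(m)$, and $C_1=b_1D_1b_1^*$ is invertible. Consider the unit vectors
$$\eta_j=\tfrac1{\sqrt3}\big(\sqrt2\cos\tfrac{2\pi j}n,\ \sqrt2\sin\tfrac{2\pi j}n,\ 1\big)^{\mathsf T},\qquad j=1,\dots,n.$$
Since $n\ge3$, we have $\sum_j\eta_j\eta_j^{\mathsf T}=\frac n3I_3$. The sum of the $n$ rotations $(2\eta_j\eta_j^{\mathsf T}-I_3)\oplus I_{m-3}$ therefore has a negative determinant, while the sum of $n$ identity matrices has a positive one. So we can choose $\mathbf x$ such that
$$\det S<0,\qquad S=\sum_jU_1(x_j)C_1.$$
Replacing $\mathbf x$ by $c\mathbf x$ does not change this determinant. By Lemma 2 we may assume that $\mathbf x\in Z$.

Let $G_1$ be the subgroup of $G$ fixing $b_0,b_2,\dots,b_r$. By transitivity, $U_1(G_1)=SO(m)$. In the expression (12) for $\varphi(gx_j)$, the term with index $i$ depends on $g$ only through $g^{-1}b_i$. Hence on $G_1$ the function $Q_{\mathbf x}$ is a positive multiple of $\exp\operatorname{tr}(U_1(g)S)$. Thus $R\mapsto\exp\operatorname{tr}(RS)$ is positive definite on $SO(m)$. It is even, and $SO(m)$ spans all matrices, so $S$ is symmetric.

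Choose an orthonormal basis with $e_3^{\mathsf T}Se_3<0$, and put
$$X=e_1e_2^{\mathsf T}-e_2e_1^{\mathsf T},\qquad Y=e_1e_3^{\mathsf T}-e_3e_1^{\mathsf T}.$$
Apply Lemma 4 to the form $B(R,R')=\operatorname{tr}(RSR'^{\mathsf T})$ and to the points $e^{itX}e^{\varepsilon Y}$ and $e^{itX}$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we get
$$\operatorname{tr}(e^{2itX}YSY^{\mathsf T})\ge0.$$
As $t\to+\infty$, the matrix $e^{-2t}e^{2itX}$ tends to $uu^*$, where $u=(e_1-ie_2)/\sqrt2$. Since $Y^{\mathsf T}u=e_3/\sqrt2$, we obtain $e_3^{\mathsf T}Se_3\ge0$, a contradiction.

So $M$ is connected, and $G$ is transitive on $M$. Let $\eta$ be a unit eigenvector of $D_i$ with eigenvalue $\delta\ne0$. Some $g\in G$ takes $b_i$ to $b_i(I-2\eta\eta^*)$ and fixes the other coordinates of $b$. Then $-2\delta=\varphi(g)\le0$. Hence all $D_i$ are positive definite, and (12) becomes $\varphi(g)=-\frac12\|gb-b\|^2$. The stabilizer of $b$ is the compact group $H$. As at the beginning of the proof, $G$ is unimodular, so $p$ is a multiple of $q$. Undoing the right translation, we obtain (4). This finishes the proof of Theorem 1. $\square$

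**Remark 1.** A transitive Abelian group of Euclidean motions consists of translations. So on $\mathbb R^d$ formula (4) gives exactly the nondegenerate Gaussian densities. On the circle group $\mathbb T$ it gives the densities $C\exp\{\kappa\cos(kt-t_0)\}$, $k\in\mathbb Z$, $\kappa\ge0$. An example that is neither compact nor Abelian is the motion group $\mathbb R^d\rtimes SO(d)$, $d\ge2$, which acts simply transitively on $\mathbb R^d\times V_{d-1}(\mathbb R^d)$.

**Remark 2.** The condition $n\ge3$ in Theorem 1 is sharp. Let $G=SO(3)$ and $p(g)=C\exp\{\kappa\operatorname{tr}g\}$, $\kappa>0$. For $n=2$ we have $\det(x_1+x_2)>0$ almost surely. So $x_1+x_2=f_0P$ with $f_0\in SO(3)$ and $P>0$. The function $\ell_{\mathbf u}(g)=C^2\exp\{\kappa\operatorname{tr}(gP)\}$ is positive definite, and $f_0$ is optimal. On the other hand, the last part of the proof of Theorem 1 shows that this distribution has no optimal estimate for any $n\ge3$.

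**Remark 3.** The assumption of a density cannot be dropped. Let $\mu$ be the uniform distribution on the unit circle in $\mathbb R^2$. The centre of the circle through three observations equals $\theta$ almost surely, so it is optimal, although $\mu$ is not Gaussian. We do not know whether Theorem 1 holds for unbounded densities.

We now apply Theorem 1 to simple groups. The parameter $\theta$ is called identifiable if the distributions of $\theta\xi_1$, $\theta\in G$, are pairwise distinct.

**Theorem 2.** *Let $G$ be a connected Lie group with a simple Lie algebra, and let $n\ge3$. Consider the distributions on $G$ that have a bounded density and admit an optimal estimate.*

*(i) If $G$ is not compact, there are none.*

*(ii) If $G$ is compact of type $F_4$, $E_6$, $E_7$ or $E_8$, the only one is the Haar distribution.*

*(iii) There is one with an identifiable parameter if and only if $G$ is isomorphic to one of the groups $SO(m)$, $SU(m)$, $Sp(m)$.*

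**Proof.** If $G$ is not compact, all its homomorphisms into compact or Abelian Lie groups are trivial. Every standard action is then trivial and has a noncompact stabilizer. This proves (i).

Let $G$ be compact, so that $d=0$. If $r\ge1$, then $G$ acts transitively on the unit sphere of $\mathbb F_1^{m_1}$. By the theorem of Montgomery, Samelson and Borel (see [13, 7.13]), a compact simple group that is transitive on a sphere of positive dimension is of classical type or of type $G_2$. This proves (ii).

For the density (4), two values of $\theta$ give the same distribution if and only if they give the same point $\theta b$. So identifiability means that the action is simply transitive. The groups $SO(m)$, $SU(m)$ and $Sp(m)$ act simply transitively on $V_{m-1}(\mathbb R^m)$, $V_{m-1}(\mathbb C^m)$ and $V_m(\mathbb H^m)$, respectively.

For the converse, recall that a compact connected simple Lie group $\Gamma$ has finite $\pi_1$, trivial $\pi_2$, and $\pi_3\cong\mathbb Z$. Let $\Gamma'$ be a closed subgroup of positive dimension, and use the exact homotopy sequence. If the identity component of $\Gamma'$ is a torus, then $\pi_2(\Gamma/\Gamma')$ is infinite. Otherwise $\Gamma'$ contains a three-dimensional simple subgroup, on which the Cartan 3-form of $\Gamma$ is a volume form. Then $\pi_3(\Gamma')\to\pi_3(\Gamma)$ is nonzero and, since $\pi_2(\Gamma')=0$, the group $\pi_3(\Gamma/\Gamma')$ is finite. Thus a homogeneous space of $\Gamma$ with $\pi_2=0$ and infinite $\pi_3$ has the same dimension as $\Gamma$.

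Let $G$ act simply transitively on $M$. Then some Stiefel factor $V$ of $M$ has $\pi_2=0$ and infinite $\pi_3$. Hence $\dim V=\dim G$ and $M=V$. So $G$ embeds in a group $\Gamma=SO(m)$, $SU(m)$ or $Sp(m)$, which is also transitive on $V$. If $\Gamma$ is simple, then $\dim\Gamma=\dim V=\dim G$, and $G\cong\Gamma$. Otherwise $\Gamma=SO(4)$. Then $\dim G=3$, and $G$ is $SO(3)$ or $SU(2)$. $\square$

Rukhin's definition can also be extended in another way. One may compare $f_0$ only with the estimates in $\Pi$, but do so for each vector of each representation separately. On a compact group this turns out to be a stronger requirement, and it leaves only circles and three-dimensional spheres.

**Theorem 3.** *Let $G$ be a compact connected Lie group, let $\mu$ have a bounded density $p$, and let $n\ge3$. There is $f_0\in\Pi$ such that*
$$\mathbf E_\theta\|U(f_0)\eta-U(\theta)\eta\|^2\le\mathbf E_\theta\|U(f)\eta-U(\theta)\eta\|^2 \tag{16}$$
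*for all $f\in\Pi$, all unitary representations $U$ and all vectors $\eta$ if and only if almost everywhere*
$$p(g)=C\exp\Big\{\sum_{i=1}^r\operatorname{Re}(U_i(g)c_i)\Big\}.$$
*Here $(U_1,\dots,U_r)$ is a continuous homomorphism of $G$ onto a product of copies of $\mathbb T\subset\mathbb C$ and $Sp(1)\subset\mathbb H$, and each $c_i$ belongs to $\mathbb C$ or $\mathbb H$ accordingly.*

**Proof.** Every $f\in\Pi$ has the form $f_0\,g(\mathbf z)$. So (16) means that almost surely the operator $A=A(\mathbf z)$ in (3) satisfies
$$\operatorname{Re}\langle AU(g)\eta,\eta\rangle\le\operatorname{Re}\langle A\eta,\eta\rangle\quad\text{for all }g,\eta. \tag{17}$$

If $p$ has the stated form, choose $f_0$ so that all the elements $U_i(f_0)^{-1}\sum_jU_i(x_j)c_i$ are real and nonnegative. Then $\ell_{\mathbf u}$ is central and positive definite. Hence $A$ is nonnegative and commutes with $U(G)$, and (17) follows from the Cauchy–Schwarz inequality.

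Conversely, assume (17), and let $U$ be irreducible and nontrivial. Differentiation at $g=e$ gives $AX=XA^*$ for $X\in dU(\mathfrak g)$. If $\eta$ belongs to the cone over the orbit of a highest weight vector, then $X\eta=i\eta$ for some such $X$. It follows that $\langle(A-A^*)\eta,\eta\rangle=0$. This cone is a connected complex manifold spanning the space, so polarization gives $A=A^*$. By Schur's lemma $A$ is a scalar, and integration of (17) over $g$ shows that it is nonnegative. Thus $f_0$ is optimal, and $\ell_{\mathbf u}$ is almost surely central.

After a right translation, Lemma 3 applies, and Lemma 5 with $K=G$ gives $\ln p$ in the form (11). Since $\ell_{\mathbf u}$ is central, each matrix $\sum_jU_i(u_j)C_i$ commutes with $\mathrm{Mat}_{m_i}(\mathbb F_i)$. So $\sum_jU_i(x_j)C_i$ is a multiple of a unitary matrix for almost all $\mathbf x$, and by continuity for all $\mathbf x$.

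Taking $\mathbf x=\mathbf e$, we see that $C_i$ is a nonzero multiple of a unitary matrix. Hence $k_i=m_i$, and $U_i(G)$ is $U(m_i)$, $Sp(m_i)$, or $SO(m_i)$ with $m_i\ge3$. Taking $\mathbf x=(g,e,\dots,e)$, we find that $U_i(g)+U_i(g)^*$ is a scalar matrix for every $g$. This is possible only if $m_i=1$ and $\mathbb F_i\ne\mathbb R$. Surjectivity of $(U_1,\dots,U_r)$ follows from Lemma 5. $\square$

**Remark 4.** On a compact group, Theorem 1 shows that for the densities (4) the least squares estimate is best in $\Pi$ for all the losses $\operatorname{tr}|U(f)-U(\theta)|^2$, $\dim U<\infty$, at once. If the group is not Abelian, this property is formally weaker than both (2) and (16). The distributions that have only this weaker property are not described here.
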